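# A Short Proof of the CV-STEM Theorem via Cost Factorization and Direct Lyapunov Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Tsukamoto and Chung on convex optimization-based stochastic steady-state tracking error minimization (CV-STEM). The theorem equates a non-convex search for a contraction metric with a linear matrix inequality (LMI) problem, which is convex when the metric is differentiated along a prescribed motion. We write each cost as a product of two factors and compare the factors for a fixed metric. The underlying mean squared tracking bound follows from Itô's formula for one quadratic form, without a virtual system or path integral. We obtain its original constants for bounded noise intensity and a uniformly bounded, uniformly positive definite metric that satisfies the design inequalities along the closed loop, with its first two state derivatives bounded in operator norm. An example shows that the entrywise derivative bounds originally printed do not suffice for these constants in high dimension. We also give an LMI problem that minimizes the steady-state bound itself instead of a majorant.

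## I. Introduction

Feedback design for Itô stochastic nonlinear systems calls for an estimate of the tracking error and a tractable way to make that estimate small. The CV-STEM method of Tsukamoto and Chung [1] supplies both. Their Theorem 4 bounds the mean squared error in terms of a state-dependent metric $M(x,t)$. Their main result, Theorem 5, converts the minimization of a majorant of this bound into an LMI problem.

### A. Contributions

We derive Theorem 5 of [1], together with the bound on which it rests, from Itô's formula and the Schur complement. No lemma of [1] or of contraction theory is used.

1) The equivalence of the two optimization problems is proved in full in Theorem 2. The proof in [1] uses two lemmas and four auxiliary programs, which it compares in three stages. Here the metric is held fixed and both costs are factored, so the comparison becomes the single scalar inequality (21). The same factorization explains why the cost majorizes the error bound. The argument also matches the minimizers, and it treats pointwise and uniform design together.

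2) The tracking bound is proved in Theorem 1 with the function $(x-x_d)^\top M(x,t)(x-x_d)$. This removes the virtual stochastic system, its variational equation, and the generator on the enlarged state space. The three double sums of second-order terms in [1] become one directional derivative.

3) One hypothesis of [1, Thm. 4] needs correction. Its constants are valid when the derivatives of $M$ are bounded in operator norm. With the printed entrywise bounds, the statement is false in high dimension (Proposition 2). It becomes true when those two bounds are multiplied by the state dimension $n$. The equivalence theorem is unaffected, since it takes the constants as given.

4) Changing one normalization in our proof gives an LMI problem whose value is the smallest steady-state bound, with no majorization (Proposition 1).

The discrete-time, Lagrangian, $\mathcal L_2$-gain, and input-constraint results of [1] are separate statements and are not treated here.

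### B. Related Work

Stochastic contraction was developed for state-independent metrics in [2] and for state-dependent metrics in [3], [4]. The proof in [1] adapts the path-energy computation of [3]. The later treatments [5, Thms. 1–2] and [6, Thm. 1] retain the differential or virtual system and refer to [1] for the generator computation.

The shortest related convexification proof we know is [7, Thm. 2]. It concerns a deterministic problem whose cost is a ratio of two eigenvalue bounds, both taken as decision variables. The stochastic control formulations in [5], [6], and [8, Sec. 4.1] likewise use an error bound that is linear in this ratio. These results do not address the cost of [1, Thm. 5], which involves the actual eigenvalues and a second, nonlinear term.

Our tools are classical. The rescaling belongs to fractional programming [9], [10] and is standard for condition numbers [11], [12]. The congruence and Schur complement step is the one used in [1, Lemma 6], and we carry it out again below. Moment bounds from a generator inequality go back at least to Zakai [13]. A quadratic form in the error appears in [2] for state-independent metrics and in [1, App. A] for a deterministic estimate. Our mean value step is a scalar version of the averaged Jacobian in [5, Lemma 2]. What this paper adds to the proof is the factor-by-factor comparison and the observation that the quadratic form already yields the constants of [1].

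### C. Paper Organization

Section II records two textbook facts. Section III contains the complete proof. Sections IV and V give the exact minimization and the counterexample, neither of which is needed in Sec. III. Section VI concludes.

### D. Notation

The symbol $\|\cdot\|$ stands for the Euclidean or induced norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. We write $\operatorname{sym}X=(X+X^\top)/2$, and $\kappa(X)=\lambda_{\max}(X)/\lambda_{\min}(X)$ for $X\succ0$. Directional derivatives are taken with the direction frozen:
$$\partial_v^jF(x,t)=\frac{d^j}{ds^j}F(x+sv,t)\Big|_{s=0}.$$
The derivative of $F$ along a vector field $b$ is $\dot F=\partial F/\partial t+\partial_bF$.

## II. Preliminaries

*Itô's formula* [14, Sec. 3.3]. Let $dx=b\,dt+G\,d\mathscr W$, where $\mathscr W$ is a Wiener process and $G$ has columns $g_k$. If $F$ is $C^2$ in $x$ and $C^1$ in $t$, then
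$$dF=\mathscr LF\,dt+\sum_k\partial_{g_k}F\,d\mathscr W_k,\qquad \mathscr LF=\dot F+\frac12\sum_k\partial_{g_k}^2F. \tag{1}$$

*Schur complement* [11, Ch. 2]. For symmetric $X$ and $Z\succ0$,
$$\begin{bmatrix}X&Y\\Y^\top&Z\end{bmatrix}\succeq0\iff X-YZ^{-1}Y^\top\succeq0. \tag{2}$$

## III. Main Result: Direct Proof of CV-STEM Stability and Optimality

### A. Problem Formulation

As in [1], the controlled state $x\in\mathbb R^n$ and the deterministic target $(x_d,u_d)$ obey
$$\begin{aligned}dx&=\big(A(x,t)x+B(x,t)u\big)dt+G_u(x,t)\,d\mathscr W,\\ \dot x_d&=A(x_d,t)x_d+B(x_d,t)u_d.\end{aligned} \tag{3}$$
Here $A(x,t)x$ is any fixed state-dependent coefficient factorization of the uncontrolled drift, possibly a convex combination of several. Put $e=x-x_d$ and
$$\Delta(y,t)=\big(A(x_d+y,t)-A(x_d,t)\big)x_d+\big(B(x_d+y,t)-B(x_d,t)\big)u_d. \tag{4}$$
As in [1], the Jacobian $\phi(y,t)=\partial\Delta/\partial y$ is assumed to exist.

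### B. Feedback Control Design

Given a weight $R(x,t)\succ0$ and a metric $M(x,t)\succ0$, the controller is
$$u=u_d-R^{-1}B^\top Me. \tag{5}$$
Set $N=BR^{-1}B^\top$. By (3)–(5), the closed-loop drift $b=Ax+Bu$ satisfies
$$b-\dot x_d=(A-NM)e+\Delta(e,t). \tag{6}$$

Fix positive constants $\alpha,\varepsilon,g_u,\overline m_x,\overline m_{x^2}$, and let
$$2\alpha_g=g_u^2\big(\varepsilon\overline m_x+\overline m_{x^2}/2\big),\qquad c_1=\overline m_x/\varepsilon.$$
The two design inequalities of [1], with $\gamma>0$, are
$$\dot M+2\operatorname{sym}(MA)+\gamma M^2-MNM\preceq0, \tag{7}$$
$$\gamma M^2+MNM-2\operatorname{sym}(M\phi)-2\alpha M-2\alpha_gI\succeq0. \tag{8}$$
For a nonempty set $\mathcal D$ of points $(x,t)$, define
$$\underline m=\inf_{\mathcal D}\lambda_{\min}(M),\qquad \overline m=\sup_{\mathcal D}\lambda_{\max}(M),\qquad C=g_u^2\,\frac{\overline m+c_1}{\underline m}. \tag{9}$$
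Throughout, metrics are required to satisfy $0<\underline m\le\overline m<\infty$.

### C. Stability Analysis

**Theorem 1.** *Take $\mathcal D=\mathbb R^n\times[0,\infty)$. Let $M$ be $C^2$ in $x$ and $C^1$ in $t$, and suppose that for all $x,t,v$,*
$$\|G_u\|_F\le g_u,\qquad\|\partial_vM\|\le\overline m_x\|v\|,\qquad\|\partial_v^2M\|\le\overline m_{x^2}\|v\|^2. \tag{10}$$
*Suppose that at every $(x,t)$, inequality (7) holds with the dot taken along the closed-loop drift, and (8) holds with $\phi=\phi(y,t)$ for all $y$ on the segment from $0$ to $e$. Then every solution of (3), (5) on $[0,\infty)$, with $x(0)$ independent of $\mathscr W$, satisfies*
$$E\|e(t)\|^2\le\frac{C}{2\alpha}\big(1-\exp(-2\alpha t)\big)+\frac{E[V_0]}{\underline m}\exp(-2\alpha t), \tag{11}$$
*where $V_0=e(0)^\top M(x(0),0)e(0)$.*

*Proof.* Let $V=e^\top Me$, and fix $(x,t)$. Since $\Delta(0,t)=0$, the mean value theorem for $s\mapsto e^\top M\Delta(se,t)$ gives $e^\top M\Delta(e,t)=e^\top M\phi e$, with $\phi$ evaluated at a point of the segment. Using (6), and then subtracting (8) from (7), we get
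$$\dot V=e^\top\big[\dot M+2\operatorname{sym}\big(M(A-NM+\phi)\big)\big]e\le-2\alpha V-2\alpha_g\|e\|^2. \tag{12}$$
The product rule and (10) give
$$\begin{aligned}\tfrac12\partial_v^2V&=v^\top Mv+2v^\top(\partial_vM)e+\tfrac12e^\top(\partial_v^2M)e\\&\le\|v\|^2\big(\overline m+2\overline m_x\|e\|+\tfrac12\overline m_{x^2}\|e\|^2\big).\end{aligned} \tag{13}$$
Sum (13) over the columns $v$ of $G_u$ and use $2\|e\|\le\varepsilon^{-1}+\varepsilon\|e\|^2$. The sum is at most $\underline mC+2\alpha_g\|e\|^2$. Adding (12) yields
$$\mathscr LV\le-2\alpha V+\underline mC.$$

We may assume $E[V_0]<\infty$. Apply (1) to $\exp(2\alpha t)V$, regarding $x_d$ as an additional noiseless state, and stop at $T_j=\min\{t,\inf\{s:\|e(s)\|\ge j\}\}$. The stopped stochastic integral has a bounded integrand and hence mean zero. Therefore
$$E\big[\exp(2\alpha T_j)V(x(T_j),T_j)\big]\le E[V_0]+\underline mC\int_0^t\exp(2\alpha s)\,ds.$$
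As $j\to\infty$, we have $T_j\to t$ by continuity of the paths. Fatou's lemma and $V\ge\underline m\|e\|^2$ give (11). ∎

**Remark 1.** The bound in [1, Thm. 4] has $C/(2\alpha)$ as its first term. In place of $V_0$, it has the energy $\int_0^1y'(\mu)^\top M(x(0),0)y'(\mu)\,d\mu$ of a path joining $e(0)$ to $0$. The matrix does not vary along this path, so the energy is at least $V_0$ by Jensen's inequality. Thus (11) implies that bound, and the path brings no gain.

**Remark 2.** The variable $y$ in (8) is left unquantified in [1]. We read the condition there as holding for all $y$, and we need only a segment. The generator in [1] is written with the uncontrolled drift inside $\dot M$, whereas Itô's formula requires the closed-loop drift used here. The norms in (10) are discussed in Sec. V.

### D. Convex Optimization of the Metric

#### 1) Objective Function

The right side of (11) tends to $C/(2\alpha)$. The greedy design of [1] evaluates the eigenvalues at the current point only, which amounts to taking $\mathcal D=\{(x,t)\}$. Its cost is $\kappa(W)+c_1\kappa(W)^2\lambda_{\min}(W)$, where $W=M^{-1}$. Since $\kappa(W)=\overline m/\underline m$ and $\lambda_{\min}(W)=1/\overline m$, this cost factors as
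$$J(M)=\frac{\overline m}{\underline m}\Big(1+\frac{c_1}{\underline m}\Big). \tag{14}$$
We use (14) as the cost for an arbitrary $\mathcal D$.

#### 2) Convex Constraints

The LMI problem has a matrix function $\tilde W\succ0$ and scalars $\tilde\gamma>0$, $\nu>0$, $\chi$, $\tau$ as unknowns. Its constraints are
$$-\dot{\tilde W}+2\operatorname{sym}(A\tilde W)+\tilde\gamma I-\nu N\preceq0, \tag{15}$$
$$\begin{bmatrix}\tilde\gamma I+\nu N-2\operatorname{sym}(\phi\tilde W)-2\alpha\tilde W&\tilde W\\ \tilde W&\frac{\nu}{2\alpha_g}I\end{bmatrix}\succeq0, \tag{16}$$
$$I\preceq\tilde W\preceq\chi I\ \text{ on }\mathcal D,\qquad\begin{bmatrix}\tau-\chi&\chi\\ \chi&\nu/c_1\end{bmatrix}\succeq0. \tag{17}$$
The pairs (7)–(8) and (15)–(16) may be imposed on any common set of points $(x,t,y)$. In both pairs the dot is taken along the same vector field. This is either prescribed in advance or is the closed-loop drift generated by $M=\nu\tilde W^{-1}$.

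#### 3) Equivalence of the Two Problems

For a one-point set $\mathcal D$, the following statement contains [1, Thm. 5].

**Theorem 2.** *Every metric satisfies $C\le g_u^2J(M)$, and the problems*
$$\mathcal J_{nl}^*=\inf_{M\succ0,\ \gamma>0}J(M)\quad\text{s.t. (7), (8)}, \tag{18}$$
$$\mathcal J_{cv}^*=\inf_{\tilde W\succ0,\ \tilde\gamma,\nu>0,\ \chi,\tau\in\mathbb R}\tau\quad\text{s.t. (15), (16), (17)} \tag{19}$$
*have the same value. The substitution $(M,\gamma)=(\nu\tilde W^{-1},\tilde\gamma/\nu)$ maps the feasible points of (19) onto those of (18), and the minimizers, if any, onto the minimizers. When the dot is taken along a prescribed vector field, (19) is convex.*

*Proof.* The first claim follows from (9), (14), and $\overline m/\underline m\ge1$.

Fix $(M,\gamma)$ and let $W=M^{-1}$. The preimages of this pair have $\tilde W=\nu W$ and $\tilde\gamma=\nu\gamma$ for some $\nu>0$. Since $\dot W=-W\dot MW$, the congruence $X\mapsto\nu WXW$ sends the left side of (7) to that of (15). It sends the left side of (8) to
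$$\tilde\gamma I+\nu N-2\operatorname{sym}(\phi\tilde W)-2\alpha\tilde W-\frac{2\alpha_g}{\nu}\tilde W^2,$$
which is the Schur complement in (16). Hence (15)–(16) are equivalent to (7)–(8) for every $\nu>0$.

By (2) and (9), the remaining constraint (17) says exactly that
$$\nu\ge\overline m,\qquad\frac\chi\nu\ge\frac1{\underline m},\qquad\tau\ge\chi\Big(1+c_1\frac\chi\nu\Big). \tag{20}$$
In particular, it forces $0<\underline m\le\overline m<\infty$. The product of the first two inequalities is $\chi\ge\overline m/\underline m$, so
$$\tau\ \ge\ \chi\Big(1+c_1\frac\chi\nu\Big)\ \ge\ \frac{\overline m}{\underline m}\Big(1+\frac{c_1}{\underline m}\Big)=J(M). \tag{21}$$
The choice $(\nu,\chi,\tau)=(\overline m,\ \overline m/\underline m,\ J(M))$ satisfies (20) with equality throughout.

Thus $(M,\gamma)$ is feasible exactly when it has a feasible preimage, and the least $\tau$ among those preimages is $J(M)$. This proves the claims on feasible points, values, and minimizers. Finally, for a prescribed vector field, $\dot{\tilde W}$ is linear in $\tilde W$. All matrices in (15)–(17) are then affine in the unknowns, so (19) is convex. ∎

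**Remark 3.** The convexity assertion in [1] also treats $\dot{\tilde W}$ as linear in $\tilde W$. Along the closed-loop drift, $\dot{\tilde W}$ contains the term $\partial_{Bu}\tilde W$, in which $u$ depends on the unknown metric. This term vanishes under the linear condition that $\partial_v\tilde W=0$ for each column $v$ of $B$ (compare [15]). Without such a condition, we assert equivalence but not convexity for the closed-loop version.

**Remark 4.** Suppose that $\mathcal D=\mathbb R^n\times[0,\infty)$ and that a feasible point of (19) yields a metric meeting the hypotheses of Theorem 1. The two theorems then give
$$\limsup_{t\to\infty}E\|e(t)\|^2\le\frac{g_u^2\tau}{2\alpha}.$$
As in [1], the derivative bounds in (10) are assumptions and are not enforced by the program.

## IV. Extension: Minimizing the Bound Without Majorization

The cost $J(M)$ exceeds $C/g_u^2$ whenever $\overline m>\underline m$. This loss disappears if we normalize by $\overline m+c_1$ instead of $\overline m$.

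**Proposition 1.** *In the setting of Theorem 2, the infimum of $C/g_u^2$ subject to (7)–(8) equals the infimum of $\chi$ over $\tilde W\succ0$, $\tilde\gamma,\nu>0$, and $\chi\in\mathbb R$, subject to (15), (16), and*
$$\tilde W\preceq\chi I,\qquad\begin{bmatrix}I&I&I\\ I&\tilde W&0\\ I&0&\frac{\nu}{c_1}I\end{bmatrix}\succeq0\qquad\text{on }\mathcal D. \tag{22}$$
*This problem is convex when the dot is taken along a prescribed vector field.*

*Proof.* Fix $(M,\gamma)$ and treat (15)–(16) as before. By (2), the block inequality in (22) means $\tilde W^{-1}+(c_1/\nu)I\preceq I$, that is, $M+c_1I\preceq\nu I$. Hence (22) says that $\nu\ge\overline m+c_1$ and $\chi\ge\nu/\underline m$. The least such $\chi$ is $(\overline m+c_1)/\underline m=C/g_u^2$. The matrices in (22) are affine in the unknowns, which gives convexity. ∎

## V. Counterexample for Entrywise Derivative Bounds

In place of the last two bounds in (10), Theorem 4 of [1] assumes that each entry $m_{ij}$ of $M$ satisfies
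$$\|\partial m_{ij}/\partial x\|\le\overline m_x,\qquad\|\partial^2m_{ij}/\partial x^2\|\le\overline m_{x^2}. \tag{23}$$
Every $n\times n$ matrix obeys $\|X\|\le n\max_{i,j}|X_{ij}|$. Under (23), Theorem 1 therefore applies with $n\overline m_x$ and $n\overline m_{x^2}$ in the definitions of $\alpha_g$ and $C$. The dimension factor cannot be dropped.

**Proposition 2.** *For every sufficiently large even $n$, there is a smooth, globally Lipschitz system that satisfies the hypotheses of Theorem 1, with (23) replacing the derivative bounds in (10), and has a solution with $\|e(t)\|\equiv1$, although $C/(2\alpha)\le1/2$.*

*Proof.* Take the orthonormal vectors
$$\xi=n^{-1/2}(1,1,\dots,1,1)^\top,\qquad\eta=n^{-1/2}(1,-1,\dots,1,-1)^\top,$$
and set
$$P=\xi\xi^\top+\eta\eta^\top,\qquad Q=I-P,\qquad S=\eta\xi^\top-\xi\eta^\top,\qquad r=\|Px\|^2.$$
Fix a smooth nondecreasing function $p:[0,\infty)\to[1,2]$, independent of $n$ and constant on $[2,\infty)$, with $p(1)=3/2$ and $p'(1)=33/2$. Put $a(r)=4p^2/(p+rp')$, so that $a(1)=1/2$. Let $B$, $x_d$, and $u_d$ vanish, and define
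$$M=p(r)P+Q,\qquad A=-a(r)P-4Q,\qquad G_u=\frac{2Sx}{1+r},$$
with a scalar Wiener process. Both $Ax$ and $G_u$ are smooth and globally Lipschitz. Moreover, $N=\phi=0$, $I\preceq M\preceq2I$, and $\|G_u\|_F^2=4r/(1+r)^2\le1$.

The gradient and Hessian of $x\mapsto p(r)$ are $2p'Px$ and $2p'P+4p''Pxx^\top P$. They vanish for $r\ge2$, so their norms have a bound $L$ independent of $n$. Since $M=I+(p-1)P$ and $|P_{ij}|\le2/n$, the left sides of (23) are at most $2L/n$. For $n\ge2L$ we may thus take
$$\overline m_x=\overline m_{x^2}=g_u=\varepsilon=1,$$
which gives $2\alpha_g=3/2$ and $C\le3$.

Along the drift we have $\dot r=-2ar$, and therefore
$$\dot M+2\operatorname{sym}(MA)=-2a(p+rp')P-8Q=-8M^2.$$
So (7) holds with $\gamma=8$. Since $M\succeq I$, we also have $8M^2\succeq6M+\frac32I$, which is (8) with $\alpha=3$. Hence $C/(2\alpha)\le1/2$.

Now consider $x(t)=\xi\cos\mathscr W(t)+\eta\sin\mathscr W(t)$. It has $r\equiv1$, and (1) gives
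$$dx=-\tfrac12x\,dt+Sx\,d\mathscr W=Ax\,dt+G_u\,d\mathscr W.$$
This is a solution with $\|e(t)\|\equiv1$. ∎

The entrywise derivatives in this example are $O(1/n)$. Consequently, the correction factor $n$ cannot be replaced by any factor that is $o(n)$.

## VI. Conclusion

The CV-STEM equivalence follows from one congruence and a comparison of two products. The tracking bound follows from Itô's formula for $e^\top Me$ along the closed loop. It keeps the constants of [1] under operator-norm derivative bounds, while entrywise bounds require a correction of order $n$. A shifted normalization allows the steady-state bound itself to be minimized.

## References

[1] H. Tsukamoto and S.-J. Chung, "Robust controller design for stochastic nonlinear systems via convex optimization," *IEEE Trans. Autom. Control*, vol. 66, no. 10, 2021. arXiv:2006.04359.

[2] Q.-C. Pham, N. Tabareau, and J.-J. Slotine, "A contraction theory approach to stochastic incremental stability," *IEEE Trans. Autom. Control*, vol. 54, no. 4, 2009. arXiv:0704.0926.

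[3] A. P. Dani, S.-J. Chung, and S. Hutchinson, "Observer design for stochastic nonlinear systems via contraction-based incremental stability," *IEEE Trans. Autom. Control*, vol. 60, no. 3, pp. 700–714, 2015.

[4] Q.-C. Pham and J.-J. Slotine, "Stochastic contraction in Riemannian metrics," arXiv:1304.0340, 2013.

[5] H. Tsukamoto, S.-J. Chung, and J.-J. E. Slotine, "Neural stochastic contraction metrics for learning-based control and estimation," *IEEE Control Syst. Lett.*, vol. 5, 2021. arXiv:2011.03168.

[6] H. Tsukamoto, S.-J. Chung, J.-J. Slotine, and C. Fan, "A theoretical overview of neural contraction metrics for learning-based control with guaranteed stability," arXiv:2110.00693, 2021.

[7] H. Tsukamoto and S.-J. Chung, "Neural contraction metrics for robust estimation and control: A convex optimization approach," *IEEE Control Syst. Lett.*, vol. 5, 2021. arXiv:2006.04361.

[8] H. Tsukamoto, S.-J. Chung, and J.-J. E. Slotine, "Contraction theory for nonlinear stability analysis and learning-based control: A tutorial overview," *Annu. Rev. Control*, vol. 52, 2021. arXiv:2110.00675.

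[9] A. Charnes and W. W. Cooper, "Programming with linear fractional functionals," *Naval Res. Logist. Quart.*, vol. 9, 1962.

[10] S. Schaible, "Parameter-free convex equivalent and dual programs of fractional programming problems," *Z. Oper. Res.*, vol. 18, pp. 187–196, 1974.

[11] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[12] Z. Lu and T. K. Pong, "Minimizing condition number via convex programming," *SIAM J. Matrix Anal. Appl.*, vol. 32, no. 4, 2011.

[13] M. Zakai, "On the ultimate boundedness of moments associated with solutions of stochastic differential equations," *SIAM J. Control*, vol. 5, no. 4, 1967.

[14] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

[15] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, vol. 62, no. 6, pp. 3046–3053, 2017.
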